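# Controllability of Leader-Follower Connected Undirected Consensus Networks of Maximum Degree Δ with Δ + O(1) Fixed Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** An undirected consensus network is known to be structurally controllable exactly when it is leader-follower connected, provided that every edge has its own free weight. This paper shows that a fixed finite set of weights is enough, whatever the numbers of agents and leaders. There is an absolute constant $K_0$ such that, for $K=\max\{K_0,\Delta+21\}$, every leader-follower connected undirected network of single integrators with maximum degree at most $\Delta$ can be made controllable with weights from $\{1,1/2,\dots,1/K\}\cup\{\theta\}$. Here $\theta$ is any fixed positive transcendental number, used only outside a spanning forest. Some such networks need $\Delta$ distinct weights, so the number of weights is optimal up to an additive constant, which is at most $22$ for large $\Delta$.

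## I. Introduction

Structural controllability describes what the interconnection pattern of a system allows once its parameters are suitably chosen. Lin [1] introduced the notion for systems whose nonzero entries are independent. Tanner [2] posed the controllability problem for followers that obey a consensus law, and its structural version was studied in [3] and [4].

The entries of a consensus system are not independent, since each weight appears in several of them. Kazemi, Zamani, and Chen [5] treated this dependence with the linear parameterization of Liu and Morse [6]. They proved that an undirected network with multiple leaders is structurally controllable if and only if it is leader-follower connected. The authors of [7] obtained connectivity criteria for high-order agents with vector-weighted edges, and [8] studied related Laplacian models. For directed networks, the reference [9] considered how many edges must be reweighted and bounded the number of unsuitable values in terms of the number of agents.

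These connectivity criteria allow a separate parameter on each edge. With $n$ followers, a maximal minor of the controllability matrix has degree at most $n^2$ in the weights, so they imply that any set of more than $n^2$ values suffices. They do not say whether a fixed stock of coupling gains can serve arbitrarily large networks. To our knowledge, no bound depending only on the maximum degree was known, even for trees.

In this paper, we prove that leader-follower connectivity remains sufficient when the weights of an undirected network of maximum degree $\Delta$ are confined to an explicit set of $\max\{K_0+1,\Delta+22\}$ positive numbers. In the worst case $\Delta$ numbers are necessary. In particular, the theorem of [5] still holds when the edges, suitably grouped, share $\Delta+O(1)$ parameters. One of the numbers is transcendental, and it can be replaced by $0$ if edges may be switched off. The absolute constant $K_0$ is very large, and we do not compute it.

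The proof chooses weights at random on a spanning forest and shows that sibling branches rarely share an eigenvalue. It uses counting theorems of Bourgain and Garaev [10] and of Pach and Sharir [11], the latter in the manner of [12]. Lemma 4.2 adapts an argument of Lenstra [13], and our decoupling step follows the proof of the local lemma [14]. Lemma 4.3 is related in spirit to the height-based anti-concentration results of Becker and Breuillard [15].

Section II collects the notation and the cited tools, and Section III states the problem. Section IV treats trees with a single leader. Section V deduces the result for general topologies with multiple leaders, and Section VI concludes.

## II. Preliminaries

### A. Structural Controllability

A parameterized pair $(A(w),B(w))$ is *structurally controllable* if it is controllable for some $w$. For symmetric $A$, the Popov-Belevitch-Hautus (PBH) test [16] says that $(A,B)$ is controllable if and only if no eigenvector $x$ of $A$ satisfies $B^\top x=0$.

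### B. Graph Notation

In a rooted tree, a vertex without children is a *leaf*, and every other vertex is *inner*. The *branch* $T_v$ consists of $v$ and its descendants. It has $n_v$ vertices, and its *height* $h(v)$ is the number of edges of a longest downward path from $v$.

### C. Algebraic Terminology and Counting Tools

Write $[K]=\{1,\dots,K\}$ and $W_K=\{1/r:r\in[K]\}$. Möbius maps act bijectively on $\mathbb R\cup\{\infty\}$, with $1/0=\infty$ and $1/\infty=0$. A sum with an infinite term equals $\infty$.

All constants in $O(\cdot)$ are absolute. Throughout, $K\ge K_0$, where $K_0$ is a sufficiently large absolute integer constant.

**Proposition 1** ([10, Lemma 6]). *For every integer $k\ge1$ and every $\varepsilon>0$ there is $C(k,\varepsilon)$ such that, for all $z\in\mathbb C$, the equation*
$$\sum_{j=1}^{k}\frac1{z+r_j}=\sum_{j=k+1}^{2k}\frac1{z+r_j}$$
*has at most $C(k,\varepsilon)K^{k+\varepsilon}$ solutions in $[K]^{2k}$ with nonzero denominators.*

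**Lemma 2.1.** *For real $z_1,\dots,z_{20},y$ and independent uniform $r_j\in[K]$,*
$$\Pr\Big(\sum_{j=1}^{20}\frac1{r_j+z_j}=y\Big)=O(K^{-19/2}).$$

*Proof.* Put $\varphi_j(t)=\sum_r e^{it/(r+z_j)}$, summed over $r\in[K]\setminus\{-z_j\}$. The number of solutions is the mean value of $e^{-ity}\prod_j\varphi_j(t)$ over $t\in\mathbb R$. By Hölder's inequality, it is at most the geometric mean of the mean values of $|\varphi_j|^{20}$. Each of these is $O(K^{21/2})$ by Proposition 1 with $k=10$. ∎

**Proposition 2** ([11]). *Consider $p$ points and $q$ simple curves in the plane. Suppose that any two curves meet in at most two points and any two points lie on at most two curves. Then the number of incidences is $O(p^{2/3}q^{2/3}+p+q)$.*

**Lemma 2.2.** *Let $\nu_1,\dots,\nu_4$ be finitely supported measures on $\mathbb R$, each with total mass at most $1$ and all atoms at most $a>0$. Let $\psi$ be a real Möbius map with $\psi(\infty)\ne\infty$. For $y\in\mathbb R$, the set*
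$$\{\psi(t_1+t_2)+t_3+t_4=y\}$$
*has product measure $O(a^{4/3})$.*

*Proof.* We may assume $a\le1$. Put $M=\lfloor1/a\rfloor$. Adding mass at new points turns each $\nu_j$ into a probability measure with atoms at most $1/M$. Such a measure is a convex combination of uniform measures on $M$-element sets, so it suffices to treat these.

Write $\psi(t)=b+\gamma/(t+s)$ with $\gamma\ne0$. The equation becomes
$$(t_1+t_2+s)(y-b-t_3-t_4)=\gamma .$$
Its solutions are incidences between $M^2$ points $(t_1,t_3)$ and $M^2$ distinct translates of a hyperbola, indexed by $(t_2,t_4)$. Subtracting the equations of two translates gives a line, so they meet at most twice. By symmetry, two points lie on at most two translates. Proposition 2, applied to the branches of the hyperbolas, gives $O(M^{8/3})$ solutions out of $M^4$. ∎

## III. Problem Formulation

We use the model of [5]. The topology $\mathcal G$ is a finite simple undirected graph with $l\ge1$ leaders and $n$ followers. Follower $i$ obeys
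$$\dot x_i=-\sum_{j\in\mathcal N_i}w_{ij}(x_i-x_j),\qquad w_{ij}=w_{ji},$$
where $\mathcal N_i$ is its set of neighbors. Taking the leaders' states as the input $u$ gives
$$\dot x=Ax+Bu,\qquad A=-L_{ff},\quad B=-L_{fl}, \tag{1}$$
where $L_{ff}$ and $L_{fl}$ are the follower-follower and follower-leader blocks of the weighted Laplacian.

**Definition 3.1.** The system (1) is *controllable over* $W\subset\mathbb R$ if it is controllable for some choice of weights that all belong to $W$.

The result of [5] concerns $W=\mathbb R$. Our goal is a set $W$ of positive numbers that depends only on the maximum degree and is nearly as small as possible.

**Example 3.1.** Join a leader to followers $1$ and $2$ with weights $1$ and $1/2$, and join follower $2$ to follower $3$ with weight $1/3$. Then
$$L_{ff}=\begin{bmatrix}1&0&0\\0&5/6&-1/3\\0&-1/3&1/3\end{bmatrix}$$
has eigenvalues $1,1,1/6$. The system is uncontrollable although its weights are distinct. It becomes controllable if the weight $1$ is changed to $1/2$. What must be kept apart are the spectra of whole branches, and their sizes grow with the network.

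## IV. Controllability of Multi-Agent Systems with a Single Leader

In this section $\mathcal G$ is a tree rooted at the leader, every vertex has at most $d$ children, and
$$K\ge\max\{K_0,d+21\}.$$

### A. Branch Spectra

To treat all vertices alike, join the root to an auxiliary parent, which plays no role in (1). Give the edge from each vertex $v$ to its parent the weight $w_v=1/r_v$, where $r_v\in[K]$ is called the *resistance* of $v$.

Let $L_v$ be the principal submatrix of the Laplacian indexed by $T_v$, and let $\Sigma_v$ be its spectrum. The matrix $L_v$ is rational and positive definite. For a leaf, $\Sigma_v=\{1/r_v\}$.

**Definition 4.1.** Let $I$ be a set of children of a vertex. An assignment of resistances to the branches $T_c$, $c\in I$, is *admissible for $I$* if:

1. it is admissible on each of these branches;
2. the leaves in $I$ have distinct resistances;
3. the spectra $\Sigma_c$ of the inner vertices $c\in I$ are disjoint from one another and from $W_K$.

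Recursively, an assignment is *admissible on $T_v$* if it is admissible for the set of all children of $v$. The resistance $r_v$ is unrestricted.

Under an admissible assignment, sibling branches have disjoint spectra. Define the rational functions
$$G_v(\lambda)=[(L_v-\lambda\,\mathrm{Id})^{-1}]_{vv},\qquad X_v=w_v-w_v^2G_v,\qquad S_I=-\lambda+\sum_{c\in I}X_c .$$
We write $S_v$ for $S_I$ when $I$ consists of all children of $v$. It does not depend on $r_v$.

**Lemma 4.1.** *Under an admissible assignment on $T_v$, no eigenvector of $L_v$ vanishes at $v$. Moreover, for every real $\lambda$,*
$$\frac1{X_v}=r_v+\frac1{S_v},\qquad\text{and}\qquad X_v=\infty\iff\lambda\in\Sigma_v . \tag{2}$$

*Proof.* Suppose that $L_vx=\lambda x$ and $x_v=0$. On each child branch, $x$ is zero or an eigenvector for $\lambda$. Hence it is nonzero on at most one such branch $T_c$. Row $v$ then gives $w_cx_c=0$, and induction gives $x=0$.

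It follows that the poles of $G_v$, and hence those of $X_v$, are exactly the points of $\Sigma_v$. The Schur complement formula gives $1/G_v=w_v+S_v$, which yields the identity in (2) for rational functions. It also holds at each $\lambda$, because at most one term of $S_v$ has a pole there. ∎

### B. Random Continued Fractions

Iterating (2) along a path produces a continued fraction. The next two lemmas show that it rarely takes a prescribed value.

**Lemma 4.2.** *Let $\mathbb F$ be a number field and $\gamma\in\mathbb F\setminus\{0\}$. There is a set $\Omega\subset\mathbb F$ containing $0$ such that:*

1. *if $x,y\in\mathbb F$ and $xy=\gamma$, then $x\in\Omega$ or $y\in\Omega$;*
2. *for each $x\in\mathbb F$, at most $4K^{3/4}$ of the numbers $x+1,\dots,x+K$ belong to $\Omega$.*

*Proof.* If some embedding $\sigma:\mathbb F\to\mathbb C$ satisfies $|\sigma(\gamma)|\le K^{3/2}$, take $\Omega=\{x:|\sigma(x)|\le K^{3/4}\}$.

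Otherwise the norm of $\gamma$ satisfies $|\mathrm N\gamma|>K^{3D/2}$, where $D=[\mathbb F:\mathbb Q]$. For each prime ideal $\mathfrak p$, put
$$g_{\mathfrak p}=\max\{\operatorname{ord}_{\mathfrak p}\gamma,0\},\qquad t_{\mathfrak p}(x)=\min\{g_{\mathfrak p},\max\{\operatorname{ord}_{\mathfrak p}x,0\}\},$$
with $\operatorname{ord}_{\mathfrak p}0=+\infty$. Then
$$H:=\sum_{\mathfrak p}g_{\mathfrak p}\log\mathrm N\mathfrak p\ \ge\ \log|\mathrm N\gamma|\ >\ \tfrac32D\log K .$$
Let $\Omega$ be the set of $x$ with $\sum_{\mathfrak p}t_{\mathfrak p}(x)\log\mathrm N\mathfrak p\ge H/2$. It contains $0$. If $xy=\gamma$, then $t_{\mathfrak p}(x)+t_{\mathfrak p}(y)\ge g_{\mathfrak p}$ for all $\mathfrak p$, which proves the first property.

Now let $x_1,x_2,x_3\in\Omega$ differ pairwise by nonzero rational integers. For every $\mathfrak p$,
$$\sum_it_{\mathfrak p}(x_i)\le g_{\mathfrak p}+\sum_{i<j}\min\{t_{\mathfrak p}(x_i),t_{\mathfrak p}(x_j)\}\le g_{\mathfrak p}+\sum_{i<j}\operatorname{ord}_{\mathfrak p}(x_i-x_j).$$
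Multiplying by $\log\mathrm N\mathfrak p$ and summing gives $H/2\le D\sum_{i<j}\log|x_i-x_j|$. Thus one of the three differences exceeds $K^{1/4}$ in absolute value. Covering $[1,K]$ by $\lceil K^{3/4}\rceil$ intervals of length $K^{1/4}$ proves the second property. ∎

**Lemma 4.3.** *Let $\mathbb F\subset\mathbb R$ be a number field, and let $z_0,z\in\mathbb F\cup\{\infty\}$. Let $s_1,\dots,s_j\in\mathbb F$, exactly $q$ of them nonzero. For independent uniform $r_0,\dots,r_j\in[K]$, define*
$$y_i=z_i+r_i\quad(0\le i\le j),\qquad z_i=\frac1{s_i+1/y_{i-1}}\quad(1\le i\le j).$$
*Then $\Pr(y_j=z)\le(4K^{-1/8})^q$. If $z_0$ and $z$ are finite, the bound can be multiplied by $1/K$.*

*Proof.* For $s_i\ne0$, let $\Omega_i$ be the set given by Lemma 4.2 for $\gamma=-s_i^{-2}$. When $y_{i-1}$ and $z_i$ are finite,
$$(y_{i-1}+1/s_i)(z_i-1/s_i)=-s_i^{-2}.$$
If one factor is infinite, the other is zero. Hence at least one of the following holds:
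$$\text{(a) }\ y_{i-1}+1/s_i\in\Omega_i,\qquad\text{(b) }\ z_i-1/s_i\in\Omega_i .$$
Fix one of the $2^q$ ways to prescribe (a) or (b) at these indices, and put $\beta=4K^{-1/4}\le1$.

If (a) is prescribed at least $q/2$ times, reveal $r_0,r_1,\dots,r_j$ in this order. Condition (a) at $i$ restricts $r_{i-1}$ to at most $\beta K$ values. If $z$ is finite, the equation $y_j=z$ also restricts $r_j$ to at most one value.

Otherwise, run the invertible recursion backward from $y_j=z$, revealing $r_j,r_{j-1},\dots,r_0$. Condition (b) at $i$ restricts $r_i$ to at most $\beta K$ values. If $z_0$ is finite, arriving at $z_0$ also restricts $r_0$ to at most one value.

Summing over the prescriptions gives $2^q\beta^{q/2}=(4K^{-1/8})^q$, with the additional factor $1/K$ when both endpoints are finite. ∎

### C. Existence of Admissible Assignments

When admissible assignments exist, let $\mu_v$ and $\mu_I$ denote the uniform distributions on those for $T_v$ and for $I$. Under $\mu_v$, the resistance $r_v$ is uniform and independent of all others. Put
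$$f_v(\lambda)=\mu_v(\lambda\in\Sigma_v),\qquad\|f_v\|^2=\sum_\lambda f_v(\lambda)^2 .$$
The function $f_v$ is supported on finitely many positive algebraic numbers, and $\sum_\lambda f_v(\lambda)\le n_v$. For a leaf, $\|f_v\|=K^{-1/2}$.

**Proposition 3.** *Every branch has an admissible assignment, and every inner vertex $v$ satisfies $\|f_v\|^2\le1/(16K)$.*

#### Proof of Proposition 3

We use induction on the height. Fix an inner vertex $v$ and assume the statement for its proper descendants. Steps 1–4 apply to every vertex $u\in T_v$, including $v$.

Call $u$ *crowded* if more than $K/2$ of its children are leaves. Call a child *free* unless it is a leaf whose parent is crowded.

**Step 1: Decoupling.** For every set $I$ of children of $u$, admissible assignments exist, and
$$\mu_I\le2\,\mu_c\otimes\mu_{I\setminus\{c\}}\qquad\text{for every free }c\in I. \tag{3}$$

It suffices to show that a sample of the product measure is admissible with probability at least $1/2$, since $\mu_I$ is that measure conditioned on admissibility. The constraints on leaves and on inner children are separate, so the two kinds can be treated separately. Leaves can be given distinct resistances because $d\le K$. A free leaf repeats another leaf's resistance with probability less than $1/2$.

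For sets of inner children, use induction on $|I|$. By the Cauchy-Schwarz inequality, $\Sigma_c$ meets $W_K$ with probability at most $\sqrt K\|f_c\|\le1/4$. For $b\in I\setminus\{c\}$, the marginal of $\mu_{I\setminus\{c\}}$ on $T_b$ is at most $2\mu_b$ by induction. Hence $\Sigma_b$ meets $\Sigma_c$ with probability at most
$$2\|f_b\|\|f_c\|\le\frac1{8K}.$$
The total failure probability is at most $3/8$. This proves (3), and also shows that $T_v$ has an admissible assignment.

In Steps 2–4, fix a positive algebraic number $\lambda$ and put $\mathbb F=\mathbb Q(\lambda)$. All values $X_u$ and $S_I$ lie in $\mathbb F\cup\{\infty\}$. The bounds will not depend on $\lambda$.

**Step 2: Sums at one vertex.** Let $I$ be obtained from the children of $u$ by deleting some free children, possibly none. We claim that
$$\mu_I(S_I=0)\le3/K, \tag{4}$$
and that, if $u$ has at least $40$ children,
$$\mu_u(S_u=y)\le K^{-9}\qquad(y\in\mathbb R). \tag{5}$$

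Suppose first that $u$ is crowded, with $m>K/2$ leaf children. All of them belong to $I$. Condition on the inner branches. Since $S_I$ can be finite only if no leaf child has resistance $1/\lambda$, condition on this event too. The leaf resistances then form a uniform $m$-element subset of $U=[K]\setminus\{1/\lambda\}$.

List the unused elements of $U$ in random order as $\xi_1,\dots,\xi_q$, where $q\ge K-1-d\ge20$. Then
$$S_I=\text{constant}-\sum_{i=1}^q\frac1{\xi_i-1/\lambda}.$$
Given its predecessors, each $\xi_i$ is uniform on more than $K/2$ values. The conditional law of the last twenty is therefore at most $2^{20}$ times the uniform law on $[K]^{20}$. Lemma 2.1 gives $\mu_I(S_I=y)=O(K^{-19/2})$, which implies both claims.

Now suppose that $u$ is not crowded, so all its children are free. We prove (4) by induction on $\sum_{c\in I}n_c$. For empty $I$ we have $S_I=-\lambda\ne0$. Otherwise, apply (3) to some $c\in I$. If $S_c\ne0$, then $X_c$ is an injective function of $r_c$. If $S_c=0$, then $X_c=0$, and $S_I=0$ requires the independent event $S_{I\setminus\{c\}}=0$. Thus
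$$\mu_I(S_I=0)\le2\big(1/K+9/K^2\big)\le3/K .$$

For (5), decouple forty children by (3), at a cost of $2^{40}$. By (4), the probability that more than twenty of them have $S_c=0$ is $O(K^{-21})$. Otherwise, twenty of them have $X_c=1/(r_c+1/S_c)$ with $1/S_c$ finite. Condition on everything except these twenty resistances. Lemma 2.1 again gives $O(K^{-19/2})$, proving (5).

**Step 3: Paths.** Let $u=u_0,u_1,\dots,u_j$ be a path in which each vertex is a free child of the preceding one. Let $E$ be the event that $S_{u_0},\dots,S_{u_{j-1}}$ are finite, and put $\eta=10K^{-1/8}$. We claim that, for $y\in\mathbb F\cup\{\infty\}$,
$$\mu_u(E,\ X_u=y)\le\eta^j, \tag{6}$$
$$\mu_u(E,\ X_u=\infty)\le4\eta^j/K, \tag{7}$$
$$\mu_u(E,\ X_u=\infty,\ S_{u_j}=\infty)\le\frac{\eta^j}{K}\,\mu_{u_j}(S_{u_j}=\infty). \tag{8}$$

For $i<j$, let $I_i$ consist of the children of $u_i$ other than $u_{i+1}$, and call $S_{I_i}$ a *side sum*. Apply (3) along the path, at a cost of $2^j$. Under the resulting product measure, the side sums, $S_{u_j}$, and the resistances $r_{u_0},\dots,r_{u_j}$ are independent.

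On $E$ all side sums are finite. By (2), $1/X_u$ is then the output of the recursion in Lemma 4.3, started at $z_0=1/S_{u_j}$, with the side sums as coefficients. By (4), averaging the bound of that lemma over the side sums gives at most
$$(3/K+4K^{-1/8})^j\le(\eta/2)^j .$$
This proves (6). If $X_u=\infty$, the output is $0$, so the additional factor $1/K$ is available whenever $S_{u_j}\ne0$. This proves (8). It also proves (7), because $S_{u_j}=0$ has probability at most $3/K$.

**Step 4: Branching.** We use a variant of the Horton-Strahler number. Leaves have *rank* $\rho=0$. If the largest rank among the children of $u$ is $k$, put $\rho(u)=k+1$ when at least $40$ children have rank $k$, and $\rho(u)=k$ otherwise. At most $39$ children have rank $\rho(u)$, and at most $K$ have smaller rank. Induction therefore gives
$$n_u\le41^{h(u)}K^{\rho(u)}. \tag{9}$$

At each inner vertex, mark forty children of highest rank, or all children if there are fewer. Also mark one child of greatest height. The *skeleton* of $u$ consists of $u$ and the descendants reached from it through marked children. It has at most $41^j$ vertices at depth $j$.

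Let $R_u$ be the event that $S_b$ is finite for every $b$ in the skeleton of $u$, and define
$$\alpha(u)=\sup_{y\in\mathbb F\cup\{\infty\}}\mu_u(R_u,\ X_u=y).$$
For inner $u$, apply (6) to the inner vertices of a longest marked path. This gives
$$\alpha(u)\le\eta^{h(u)-1}\le K^{-(h(u)-1)/9}. \tag{10}$$

We next prove, by induction on $\rho=\rho(u)\ge1$, that
$$\alpha(u)\le2^{h(u)}K^{-\tau(\rho)},\qquad\tau(\rho)=\tfrac98(\rho+6). \tag{11}$$

If $c$ is a marked inner child of $u$, then $\alpha(u)\le2\alpha(c)$. Indeed, $R_u$ implies $R_c$, and for fixed $r_u$ and a fixed finite side sum, $X_u$ determines $X_c$. The inequality then follows from (3).

Descend from $u$ through marked children of rank $\rho$ for as long as possible, and call the last vertex $u^*$. It has forty marked children of rank $\rho-1$. By the preceding inequality, it suffices to prove (11) when $u=u^*$. Write $h=h(u)$. Since $r_u$ is independent of the other resistances, it also suffices to bound $\mu_u(R_u,\ S_u=y)$ for real $y$.

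For $\rho\le2$, this follows from (5), since $\tau(2)=9$. For $\rho\ge3$ we have $\tau(\rho)\le4\rho$, so (10) implies (11) if $h>36\rho$. We may therefore assume that
$$\rho\ge3,\qquad h\le36\rho .$$

Choose three marked children $c_1,c_2,c_3$ of $u$ of rank $\rho-1$. For $i=1,2$, choose two marked children $b_i,b_i'$ of $c_i^*$ of rank $\rho-2$. All these vertices are inner, hence free. On $R_{c_i}$, iteration of (2) gives
$$X_{c_i}=\psi_i(X_{b_i}+X_{b_i'}).$$
Here $\psi_i$ is a real Möbius map determined by the resistances and the finite side sums along the path from $c_i$ to $c_i^*$. At $c_i^*$, the side sum omits both $b_i$ and $b_i'$.

We can write $1/\psi_i=r_{c_i}+\chi_i$, where the Möbius map $\chi_i$ does not depend on $r_{c_i}$. Let $E_i$ be the event that these side sums are finite and $\psi_i(\infty)=\infty$. It requires $r_{c_i}=-\chi_i(\infty)$, so $\mu_{c_i}(E_i)\le1/K$. Decoupling $c_1,c_2,c_3$ gives
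$$\mu_u(R_u,\ S_u=y,\ E_1,\ E_2)\le8K^{-2}\alpha(c_3)\le8K^{-7/8}\cdot2^hK^{-\tau(\rho)}. \tag{12}$$

Now consider the case in which $E_1$ fails. Decouple $c_1,c_2,c_3$, the path from $c_1$ to $c_1^*$, and $b_1,b_1'$. This costs at most $2^{h+5}$. Condition on everything outside the four branches at $b_1,b_1',c_2,c_3$. On $R_u$, the equation $S_u=y$ takes the form
$$\psi_1(X_{b_1}+X_{b_1'})+X_{c_2}+X_{c_3}=y',$$
with $y'$ real, all four variables finite, and $\psi_1(\infty)\ne\infty$.

Restrict the laws of the four variables to finite values and to the events $R_{b_1},R_{b_1'},R_{c_2},R_{c_3}$, respectively. By induction, their atoms are at most $a=2^hK^{-\tau(\rho-2)}$. We have
$$\tfrac43\tau(\rho-2)-\tau(\rho)=\frac{3\rho-6}{8}\ge\frac\rho8,\qquad2^{4h/3}\le2^{48\rho}.$$
Lemma 2.2 therefore bounds the probability of this case by
$$O(2^ha^{4/3})=O\big((2^{48}K^{-1/8})^\rho\big)\cdot2^hK^{-\tau(\rho)}. \tag{13}$$
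The same bound holds when $E_2$ fails. For $K\ge K_0$, the bound (12) and two copies of (13) sum to at most $2^hK^{-\tau(\rho)}$. This proves (11).

**Step 5: Closing the induction.** Write $f_v=f'+f''$, where
$$f'(\lambda)=\mu_v(R_v,\ X_v=\infty)$$
and the events are evaluated at $\lambda$. Put $h=h(v)\ge1$ and $\rho=\rho(v)$. We first bound $f'$, using $\|f'\|^2\le n_v\sup_\lambda f'(\lambda)$.

If $\rho=0$, every vertex of $T_v$ has fewer than $40$ children, so all children are free. Applying (7) to a longest marked path and using (9) gives
$$\|f'\|^2\le4(41\eta)^h/K=O(K^{-9/8}).$$
If $\rho\ge1$, take the geometric mean of (11) and (10) with weights $8/9$ and $1/9$. Together with (9), this gives
$$\|f'\|^2\le41^hK^\rho\cdot2^hK^{-\rho-6}K^{-(h-1)/81}=K^{-6+1/81}\big(82K^{-1/81}\big)^h\le K^{-5}.$$

To bound $f''$, suppose that $X_v=\infty$ and $R_v$ fails. By (2), $S_v=-1/r_v$ is finite. Choose a skeleton vertex $u$ of least depth $j\ge1$ with $S_u=\infty$. It is inner, so (8) applies to the path from $v$ to $u$.

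The event $S_u=\infty$ requires $\lambda\in\Sigma_c$ for some child $c$ of $u$. This has probability at most $2f_c(\lambda)$, by (3) for an inner child and by symmetry for a leaf. Each $\|f_c\|$ is at most $K^{-1/2}$, so the function $\lambda\mapsto\mu_u(S_u=\infty)$ has norm at most $2K^{1/2}$. Summing (8) over the inner skeleton vertices and using the triangle inequality gives
$$\|f''\|\le\sum_{j\ge1}41^j\,\frac{\eta^j}{K}\cdot2K^{1/2}=O(K^{-5/8}).$$

Thus $\|f_v\|=O(K^{-9/16})$, with an absolute constant. For $K\ge K_0$ this is at most $1/(4\sqrt K)$, which completes the induction. ∎

We can now state the result for a single leader.

**Theorem 1.** *Let $\mathcal G$ be a tree rooted at its only leader, with at most $d$ children at each vertex. If $K\ge\max\{K_0,d+21\}$, the system (1) is controllable over $W_K$. For some such trees, at least $d$ distinct weights are necessary.*

#### Proof of Sufficiency

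Take an admissible assignment from Proposition 3. Then $A=-\operatorname{diag}(L_c)$ and $B=\sum_cw_ce_c$, where $c$ ranges over the children of the leader and $e_c$ is a coordinate vector. The blocks have disjoint spectra, so every eigenvector $x$ of $A$ is supported on one branch $T_c$. Lemma 4.1 gives $B^\top x=w_cx_c\ne0$, and the PBH test applies. ∎

#### Proof of Necessity

Consider a star with the leader at its center and $d$ followers. If followers $i$ and $j$ have the same weight, then $e_i-e_j$ is an eigenvector of $A$ orthogonal to $B$. ∎

## V. Controllability of Multi-Agent Systems under Multiple Leaders

We now pass from trees to arbitrary undirected topologies.

**Definition 5.1.** The topology $\mathcal G$ is *leader-follower connected* if each connected component contains a leader. A *rooted spanning forest* of $\mathcal G$ is a spanning forest in which every tree contains exactly one leader, taken as its root.

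**Remark 5.1.** A breadth-first search started from all leaders produces a rooted spanning forest of any leader-follower connected topology. If the maximum degree is at most $\Delta$, each vertex of this forest has at most $\Delta$ children.

**Theorem 2.** *There is an absolute constant $K_0$ with the following properties. Let $\mathcal G$ be an undirected topology with $l\ge1$ leaders.*

1. *Suppose that $\mathcal G$ has a rooted spanning forest $\mathcal F$ with at most $d$ children at each vertex, and let $K\ge\max\{K_0,d+21\}$. Then the edges of $\mathcal F$ can be given weights in $W_K$ so that, when all other edges have a common weight $\theta$, the system (1) is controllable for every real $\theta$ outside a finite set of nonzero algebraic numbers.*

2. *Suppose that $\mathcal G$ has maximum degree at most $\Delta$. Let $K\ge\max\{K_0,\Delta+21\}$, and let $\theta>0$ be transcendental. Then the system (1) is controllable over*
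$$\{1,\tfrac12,\dots,\tfrac1K\}\cup\{\theta\}$$
*if and only if $\mathcal G$ is leader-follower connected.*

#### Proof of Sufficiency

Weight each tree of $\mathcal F$ by Theorem 1. At $\theta=0$, the system is a direct sum of controllable systems with separate inputs, so it is controllable. Some maximal minor of its controllability matrix is therefore nonzero at $\theta=0$. This minor is a polynomial in $\theta$ with rational coefficients, and its roots form a finite set of nonzero algebraic numbers. This proves the first part. Together with Remark 5.1, it proves sufficiency in the second part. ∎

#### Proof of Necessity

If a component has no leader, its indicator vector $x$ satisfies $Ax=0$ and $B^\top x=0$ for every choice of weights. The PBH test fails. ∎

**Corollary 1.** *Let $\kappa(\Delta)$ be the least size of a set of positive numbers over which every leader-follower connected undirected network of maximum degree at most $\Delta$ is controllable. Then*
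$$\Delta\le\kappa(\Delta)\le\max\{K_0+1,\Delta+22\}.$$
*Moreover, the edges of each such network can be divided into at most $\max\{K_0+1,\Delta+22\}$ classes so that the system with one free weight per class is structurally controllable.*

*Proof.* The upper bound is Theorem 2, and the lower bound is given by the star in Theorem 1. For the last statement, group the edges according to the weights supplied by Theorem 2. ∎

**Remark 5.2.** The symmetry of the couplings is essential. In a directed tree oriented away from a single leader, each leaf $i$ gives an eigenvector $e_i$ of $A$ with eigenvalue $-w_i$. Controllability therefore requires distinct weights at all leaves (see also [9]), and no bound in terms of the degree is possible.

## VI. Conclusion

Leader-follower connectivity makes an undirected consensus network of maximum degree $\Delta$ controllable over a fixed set of $\Delta+O(1)$ positive weights, regardless of the numbers of agents and leaders. This replaces the separate edge parameters of [5] by a number of values that is optimal in the worst case up to an additive constant. We have not determined the exact value of $\kappa(\Delta)$ or a practical value of $K_0$. It also remains open whether the transcendental weight can be replaced by a positive rational number that does not depend on the network.

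## References

[1] C.-T. Lin, "Structural controllability," *IEEE Trans. Autom. Control*, vol. 19, 1974.

[2] H. G. Tanner, "On the controllability of nearest neighbor interconnections," *Proc. IEEE Conf. Decision and Control*, 2004.

[3] M. Zamani and H. Lin, "Structural controllability of multi-agent systems," *Proc. American Control Conf.*, 2009.

[4] D. Goldin and J. Raisch, "On the weight controllability of consensus algorithms," *Proc. European Control Conf.*, 2013.

[5] M. Kazemi M., M. Zamani, and Z. Chen, "Structural controllability of a consensus network with multiple leaders," arXiv:1803.05091, 2018.

[6] F. Liu and A. S. Morse, "A graphical characterization of structurally controllable linear systems with dependent parameters," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[7] Y. Zhang, Y. Xia, H. Gao, and G. Zhang, "Structural controllability of undirected diffusive networks with vector-weighted edges," arXiv:2003.03981, 2020.

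[8] J. Qu, Z. Ji, Y. Liu, and C. Lin, "The controllability and structural controllability of Laplacian dynamics," arXiv:2209.07236, 2022.

[9] B. Zhao, Y. Guan, and L. Wang, "Leader selection and weight adjustment problems for multi-agent systems," arXiv:1503.05913, 2015.

[10] J. Bourgain and M. Z. Garaev, "Sumsets of reciprocals in prime fields and multilinear Kloosterman sums," *Izv. Math.*, vol. 78, pp. 656–707, 2014. Lemma numbering as in arXiv:1211.4184.

[11] J. Pach and M. Sharir, "On the number of incidences between points and curves," *Combin. Probab. Comput.*, vol. 7, pp. 121–127, 1998.

[12] G. Elekes, M. B. Nathanson, and I. Z. Ruzsa, "Convexity and sumsets," *J. Number Theory*, vol. 83, 2000.

[13] H. W. Lenstra, Jr., "Divisors in residue classes," *Math. Comp.*, vol. 42, 1984.

[14] P. Erdős and L. Lovász, "Problems and results on 3-chromatic hypergraphs and some related questions," in *Infinite and Finite Sets*, 1975.

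[15] O. Becker and E. Breuillard, "Uniform spectral gaps, non-abelian Littlewood-Offord and anti-concentration for random walks," arXiv:2512.15364, 2025.

[16] M. L. J. Hautus, "Controllability and observability conditions of linear autonomous systems," *Indag. Math.*, vol. 31, 1969.
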